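\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tp}{^{\top}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\Tr}{Tr}

\title{Convergence of score-based normalizing flows for Fokker--Planck equations with long horizons and nonlinear drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fokker--Planck (FP) equation can be simulated by training a velocity field on a mean field control loss, in which the score is transported along deterministic trajectories. Zhou, Osher, and Li proved that this training converges for an Ornstein--Uhlenbeck (OU) process discretized by one time step, where the loss is a convex quadratic. This work treats the nonconvex loss of the whole trajectory, differentiated through both the state and the score. For OU processes, we prove that gradient descent converges linearly on every finite horizon and from every bounded set of initial parameters. The rate is uniform over all fine time grids, and $O(d)$ samples suffice. For an arbitrary smooth drift on the torus, we prove that multi-stage training of a two-layer $\tanh$ network by stochastic gradient descent reaches Kullback--Leibler error $\ve$ with $O(\ve^{-1-\nu})$ steps and neurons, for every $\nu>0$. The number of stages is independent of $\ve$. Both theorems allow degenerate diffusion and bound the error with respect to the exact FP solution.
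\end{abstract}

\section{Introduction}
The Fokker--Planck (FP) equation describes how the law of a diffusion process changes in time. Quantities such as the free energy and its dissipation involve the density and its logarithmic gradient, the score, and sample paths do not give direct access to either. Probability flow methods therefore rewrite the FP equation as a continuity equation and evolve the density and the score along deterministic trajectories \cite{shen2022,boffi2023}.

The velocity of this flow depends on the unknown score. Zhou, Osher, and Li \cite{zhou2025} determine it from a mean field control (MFC) problem. They parametrize the velocity, integrate the state and the score by the forward Euler scheme, and minimize a matching loss by backpropagation. A long horizon is divided into stages, which are trained one after another.

Their convergence result \cite[Theorem 1]{zhou2025} concerns an Ornstein--Uhlenbeck (OU) process, an affine velocity, and a single time step. Given $\Omega(\lambda_0^{-2}(d+\log(1/\delta)))$ fixed samples, gradient descent with step size $\eta$ contracts the empirical loss by the factor $1-2\eta\lambda_0$, with probability at least $1-\delta$. Here $\lambda_0$ is a lower bound for the eigenvalues of the second moment matrix of $(x_0,1)$, where $x_0$ is the initial state. With a single step, the score equation never enters the loss, and the problem is a linear regression. With more steps, the parameters move both the regression points and their targets, and convexity is lost. Longer horizons, general dynamics, neural networks, and resampling are all left open in \cite{zhou2025}. {\em Does training through the score equation converge to the FP solution in these cases?}

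This work gives two positive answers. Theorem \ref{thm:OU} extends the OU result to any finite horizon. The contraction factor is $1-2\eta\lambda_*$, where $\lambda_*$ is the smallest eigenvalue of the same moment matrix along the exact solution, and the factor $\lambda_0^{-2}$ disappears from the sample size. Theorem \ref{thm:NN} covers every smooth periodic drift on any finite horizon, with a two-layer network of finite width and fresh samples at each step. It accounts for the approximation, sampling, optimization, and discretization errors together. We do not assume that the network represents the solution, that a kernel has a spectral gap, or that the iterates stay bounded.

Two facts drive the proofs. In the OU case, the loss controls the relative entropy, which keeps the covariance from collapsing and makes the loss coercive. In the nonlinear case, the score equation contains second derivatives of the velocity error, which the loss does not control. These terms cancel when the residual is compared with its derivative in the direction of the error.

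\subsection*{Related work}
The self-consistency loss was introduced in \cite{shen2022}. Bounds on the density error by losses of this kind are proved in \cite{shen2022,boffi2023,shen2023,lu2024,hou2026}. These bounds apply once the loss is small, and do not show that training makes it small. The method of \cite{li2023} drops the derivative through the flow and uses a biased gradient. Zhou and Li \cite{zhou2027} replace training by a tangent space projection and bound the error by the projection residual. Our Proposition \ref{prop:entropy} is their entropy identity. For time-local score matching, \cite{ilin2025} analyzes training under the assumptions that the tangent kernel is bounded below and that the empirical loss approximates the population loss. Global convergence of wide networks is proved in \cite{riedl2025}, where the network is the source term of a semilinear equation, and in \cite{sirignano2026}, where it represents the solution of a nonlinear equation. In those problems the network does not transport the measure under which the loss is computed. To our knowledge, \cite[Theorem 1]{zhou2025} is the only earlier convergence theorem for the training procedure studied here.

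The proof of Theorem \ref{thm:OU} follows the gradient dominance approach to linear quadratic control \cite{fazel2018,hambly2021}. The continuous-time costs considered in \cite{giegrich2024} are not coercive, and mesh-independent rates are obtained there with geometry-aware gradients. For our loss the ordinary gradient suffices. The proof of Theorem \ref{thm:NN} verifies a version of the tangential cone condition of \cite{hanke1995}. Conditions of this type are used for stochastic gradients in \cite{hardt2018,jin2020}. We also borrow the linearization of wide networks \cite{chizat2019}, the comparison with a sampled reference network \cite{ji2020}, and the ridgelet representation \cite{sonoda2017}.

Section \ref{sec:background} formulates the problem and states two properties of the residual. Section \ref{sec:algorithm} specifies the algorithms. Section \ref{sec:convergence} contains the two theorems and their proofs, and Section \ref{sec:conclusion} discusses their limitations. Auxiliary results are proved in the appendices.

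\section{Theoretical background}\label{sec:background}
This section recalls the MFC formulation and relates its residual to the error of the flow. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\bar x=(x\tp,1)\tp$. The symbol $\nabla$ denotes the gradient or Jacobian in $x$, and $D$ denotes the derivative in the parameters. The norm $\|\cdot\|_{C^k}$ includes derivatives in both $t$ and $x$. Positive constants $C,c$ may change from line to line.

\subsection{Fokker--Planck equation}
Let $\gamma>0$ and let $G\in\RR^{d\times q}$ have any rank. The density $\rho^*$ of the process $\rd x_t=b(t,x_t)\,\rd t+\sqrt{2\gamma}\,G\,\rd W_t$ solves
\begin{equation}\label{eq:FP}
\partial_t\rho^*+\nabla\cdot(\rho^*b)=\gamma\nabla\cdot(GG\tp\nabla\rho^*),\qquad \rho^*(0,\cdot)=\rho_0,\qquad 0\le t\le T.
\end{equation}
The analysis in \cite{zhou2025} has $G=I$, and underdamped Langevin dynamics have $G=[0,I]\tp$. We call $(d,T,\gamma,G,b,\rho_0)$ the \emph{data} and consider two settings.

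In the \emph{OU setting}, $x\in\RR^d$, $b(t,x)=B(t)\bar x$ with $B$ of class $C^1$, and $\rho_0=N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Then $\rho^*_t=N(\mu_t,\Sigma_t)$ with $\Sigma_t\succ0$.

In the \emph{periodic setting}, $x\in\TT^d=(\RR/2\pi\mathbb Z)^d$, and $b$ and $\rho_0>0$ are of class $C^\infty$. Then $\rho^*$ is smooth and positive on $[0,T]\times\TT^d$; see Appendix \ref{app:regularity}.

\subsection{Mean field control and the score-based normalizing flow}
A control $\phi(t,x)\in\RR^q$ defines the velocity $f=b+G\phi$ and the density $\rho$ through $\partial_t\rho+\nabla\cdot(\rho f)=0$, $\rho(0,\cdot)=\rho_0$. Our controls are smooth on each of finitely many time intervals, and affine in $x$ in the OU setting. The state $x_t$, with $x_0\sim\rho_0$, and the score $s_t=\nabla\log\rho(t,x_t)$ satisfy \cite{shen2022,boffi2023,zhou2025}
\begin{equation}\label{eq:ODE}
\dot x_t=f(t,x_t),\qquad \dot s_t=-\nabla f(t,x_t)\tp s_t-\nabla(\nabla\cdot f)(t,x_t).
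\end{equation}
The MFC problem is to minimize
\begin{equation*}
\cL=\EE\int_0^T|e_t|^2\,\rd t,\qquad e_t=\phi(t,x_t)+\gamma G\tp s_t .
\end{equation*}
With $s^*=\nabla\log\rho^*$, the control $\phi^*=-\gamma G\tp s^*$ generates $\rho^*$ and has zero loss. We denote the errors of a control $\phi$ by
\begin{gather*}
g=\phi-\phi^*,\qquad g_t=g(t,x_t),\qquad v_t=s_t-s^*(t,x_t),\\
H_t=\KL{\rho_t}{\rho^*_t},\qquad J_t=\EE|v_t|^2 .
\end{gather*}
Thus $e_t=g_t+\gamma G\tp v_t$. The total error of the density, the velocity, and the score is
\begin{equation*}
\cE=\sup_{t\le T}H_t+\EE\int_0^T\big(|g_t|^2+|G\tp v_t|^2\big)\rd t .
\end{equation*}
For a process $u_t$ and a time interval $I$, let $\|u\|_I^2=\EE\int_I|u_t|^2\rd t$.

\begin{proposition}[Entropy identity, {\cite[Theorem 4.2]{zhou2027}}]\label{prop:entropy}
For $I=[t',t'']\subset[0,T]$,
\begin{equation*}
\|e\|_I^2=\|g\|_I^2+\gamma^2\|G\tp v\|_I^2+2\gamma(H_{t''}-H_{t'}).
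\end{equation*}
In particular, $2\gamma H_t\le\|e\|_{[0,t]}^2$ and $\cE\le C\cL$, where $C$ depends only on $\gamma$.
\end{proposition}

The next proposition is our main tool for nonlinear drifts. Given an interval $I$ and a field $\psi$, let $e'_t[\psi]$ be the derivative at $\lambda=0$ of the residual of the control $\phi+\lambda\mathbf 1_I\psi$, with $x_0$ fixed.

\begin{proposition}[Cone inequality]\label{prop:cone}
In the periodic setting, suppose that $\phi$ and its spatial derivatives up to order three are bounded by $Q$. There is a constant $C_1$, depending only on $Q$ and the data, such that for every $I=[t',t'']\subset[0,T]$ we have $|e'_t[\psi]|\le C_1\|\psi\|_{C^2}$ on $I$ and
\begin{equation}\label{eq:cone}
\big\|e'[\phi-\phi^*]-e\big\|_I\le C_1(t''-t')\,\|e\|_I+C_1\sqrt{H_{t'}+J_{t'}} .
\end{equation}
\end{proposition}

Note that $\phi$ need not be close to $\phi^*$. Both propositions are proved in Appendix \ref{app:formulas}.

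\section{Numerical algorithm}\label{sec:algorithm}
We study Algorithms 1 and 2 of \cite{zhou2025}. As in the analysis given there, gradient steps take the place of Adam.

\subsection{Flow matching on one interval}
Let $h=T/N_t$ and $t_j=jh$. For a parametrized control $\phi_\theta$ and $f=b+G\phi_\theta$, we start from $x_0\sim\rho_0$, $s_0=\nabla\log\rho_0(x_0)$, and compute
\begin{equation}\label{eq:Euler}
\begin{aligned}
x_{j+1}&=x_j+hf(t_j,x_j),\\
s_{j+1}&=s_j-h\big(\nabla f(t_j,x_j)\tp s_j+\nabla(\nabla\cdot f)(t_j,x_j)\big),\\
e_j&=\phi_\theta(t_j,x_j)+\gamma G\tp s_j .
\end{aligned}
\end{equation}
A subscript $j$ refers to this scheme and a subscript $t$ to the exact flow \eqref{eq:ODE}. The population loss and the empirical loss of $N_x$ independent initial points are
\begin{equation}\label{eq:loss}
L(\theta)=h\sum_{j=0}^{N_t-1}\EE|e_j|^2,\qquad \hL(\theta)=\frac h{N_x}\sum_{n=1}^{N_x}\sum_{j=0}^{N_t-1}|e_j^{(n)}|^2 .
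\end{equation}
All gradients include the dependence of $x_j$ and $s_j$ on $\theta$.

\subsection{Flow matching over long horizons}\label{sec:stages}
Divide $[0,T]$ into $N_T$ stages $I_m=[T_{m-1},T_m]$, where the points $T_m=mT/N_T$ lie on the grid. The control on $[T_{m-1},T_m)$ is $\phi_{\theta_m}$. Once $\theta_1,\dots,\theta_{m-1}$ are fixed, let $L_m$ and $\hL_m$ be the parts of the sums \eqref{eq:loss} with $t_j\in[T_{m-1},T_m)$. They are functions of the parameter of stage $m$. Starting from $\theta^{(0)}=\theta_{m-1}$, this stage performs
\begin{equation}\label{eq:SGD}
\theta^{(k+1)}=\theta^{(k)}-\eta\nabla_\theta\hL_m(\theta^{(k)}),\qquad 0\le k<K_m,
\end{equation}
with $N_x$ fresh samples at each step. Its output $\theta_m$ is chosen by one of two rules:
\begin{enumerate}
\item[(a)] $\theta_m=\theta^{(K_m)}$, in which case we require $N_x\ge\eta^2K_m$;
\item[(b)] $\theta_m$ is drawn uniformly from $\theta^{(0)},\dots,\theta^{(K_m-1)}$, in which case any $N_x\ge1$ is allowed.
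\end{enumerate}

\section{Convergence analysis}\label{sec:convergence}
We first consider OU processes, for which no division into stages is needed. We then turn to nonlinear drifts.

\subsection{Ornstein--Uhlenbeck processes on an arbitrary horizon}
We use the linear parametrization of \cite{zhou2025} at every time step,
\[
\phi_\theta(t,x)=\Theta_j\bar x\quad\text{for }t\in[t_j,t_{j+1}),\qquad \theta=(\Theta_j)_{0\le j<N_t},\qquad \Theta_j\in\RR^{q\times(d+1)} .
\]
Sequences of matrices carry the norm $\|\theta\|^2=h\sum_j|\Theta_j|^2$. The samples are drawn once, and gradient descent in this norm reads
\begin{equation}\label{eq:GD}
\Theta_j^{(k+1)}=\Theta_j^{(k)}-\frac\eta h\,\partial_{\Theta_j}\hL(\theta^{(k)}).
\end{equation}
For $N_t=1$ and $G=I$, this is the iteration of \cite[Theorem 1]{zhou2025}. Define
\[
P_t=\begin{bmatrix}\Sigma_t+\mu_t\mu_t\tp&\mu_t\\ \mu_t\tp&1\end{bmatrix},\qquad
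\lambda_*=\min_{0\le t\le T}\lambda_{\min}(P_t)\in(0,1].
\]

\begin{theorem}\label{thm:OU}
Consider the OU setting with any $T>0$, and let $Q>0$. There are $h_0,\eta_0,C>0$, depending only on $Q$ and the data, and an absolute constant $C_0$, with the following property. Let $h\le h_0$, $0<\eta\le\eta_0$, $\delta\in(0,1)$, and $N_x\ge C_0(d+\log(1/\delta))$. With probability at least $1-\delta$, for every initialization with $\|\theta^{(0)}\|\le Q$ and every $k\ge0$, the iterates \eqref{eq:GD} satisfy
\[
\hL(\theta^{(k)})\le C(1-2\eta\lambda_*)^k\,\hL(\theta^{(0)}),\qquad
\cE(\theta^{(k)})\le C\big[(1-2\eta\lambda_*)^k+h^2\big].
\]
\end{theorem}

\begin{proof}
We have $\phi^*(t,x)=\Theta^*(t)\bar x$, where $\Theta^*(t)=\gamma G\tp\Sigma_t^{-1}[I,-\mu_t]$ is of class $C^1$. Put $\theta^*=(\Theta^*(t_j))_j$. After increasing $Q$, we may assume $\|\theta^*\|\le Q$ for all $h$.

Write $x_0=\mu_0+\Sigma_0^{1/2}z$ with $z\sim N(0,I)$. Let $F_j$ be the square matrix obtained by appending a zero row to $B(t_j)+G\Theta_j$, and let $A_j$ be its upper left $d\times d$ block. Then \eqref{eq:Euler} gives $\bar x_j=X_j\bar z$, $s_j=S_j\bar z$, and $e_j=R_j\bar z$, where
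\begin{gather*}
X_0=\begin{bmatrix}\Sigma_0^{1/2}&\mu_0\\0&1\end{bmatrix},\qquad S_0=[-\Sigma_0^{-1/2},\,0],\\
X_{j+1}=(I+hF_j)X_j,\qquad S_{j+1}=(I-hA_j\tp)S_j,\qquad R_j=\Theta_jX_j+\gamma G\tp S_j .
\end{gather*}
The map $R:\theta\mapsto(R_j)_j$ sends the parameter space into itself, and $L=\|R\|^2$. Let $\sigma(\theta)$ be the smallest singular value of $DR(\theta)$.

\medskip
\noindent\emph{Step 1.} We estimate $R$ on a ball $\|\theta\|\le Q'$. In Steps 1 and 2, the constants and the upper bound on $h$ depend on $Q'$ and the data.

Set $\omega_j=1+|\Theta_j|$. Then $h\sum_j\omega_j\le h\sum_j\omega_j^2\le C$, and so $h\omega_j\le C\sqrt h$. For small $h$, the matrices $I+hF_j$, $I-hA_j\tp$ and their inverses have operator norm at most $e^{Ch\omega_j}$. Hence $X_j$, $X_j^{-1}$, and $S_j$ are bounded.

For a direction $U=(U_j)_j$, let $Y_j=h\sum_{i<j}|U_i|\le\sqrt T\|U\|$. By the product rule, the first derivatives of $X_j,S_j$ in the direction $U$ are bounded by $CY_j$, and the second derivatives by $CY_j^2$. Therefore
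\begin{equation}\label{eq:DR}
\big|(DR[U])_j-U_jX_j\big|\le C\omega_jY_j,\qquad \big|(D^2R[U,U])_j\big|\le C\big(|U_j|Y_j+\omega_jY_j^2\big).
\end{equation}
The first inequality gives $|U_j|\le C|(DR[U])_j|+C\omega_jY_j$, and thus
\[
Y_{j+1}\le(1+Ch\omega_j)Y_j+Ch|(DR[U])_j| .
\]
Gr\"onwall's inequality yields $Y_j\le C\|DR[U]\|$, and then $\|U\|\le C\|DR[U]\|$. We have shown that, on the ball,
\begin{equation}\label{eq:Rbounds}
\|R\|+\|DR\|+\|D^2R\|\le C,\qquad \sigma\ge c .
\end{equation}

\noindent\emph{Step 2.} We compare $L$ with $\cL$ on the same ball. The exact flow of $\phi_\theta$ is described by matrices $X(t),S(t),R(t)$ in the same way. Its propagators over $[t_j,t_{j+1}]$ differ from the Euler factors by at most $Ch^2\omega_j^2$, and these errors sum to at most $Ch$. For $t\in[t_j,t_{j+1})$ it follows that
\[
|X(t)-X_j|+|S(t)-S_j|\le Ch\omega_j,\qquad |R(t)-R_j|\le Ch\omega_j^2 .
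\]
Now $\omega_j^2\le C+2|\Theta_j-\Theta^*(t_j)|^2$ and $h^3\sum_j|\Theta_j-\Theta^*(t_j)|^4\le h\|\theta-\theta^*\|^4$. Since $\cL=\int_0^T|R(t)|^2\rd t$ and $\|\theta-\theta^*\|\le C$, we obtain
\begin{equation}\label{eq:compare}
\big|\sqrt{\cL(\theta)}-\sqrt{L(\theta)}\big|\le Ch+C\sqrt h\,\|\theta-\theta^*\| .
\end{equation}
At $\theta=\theta^*$, the coefficients are uniformly within $Ch$ of $\Theta^*(t)$, whose exact residual vanishes. Hence $\cL(\theta^*)\le Ch^2$, and \eqref{eq:compare} gives $\|R(\theta^*)\|\le Ch$.

\medskip
\noindent\emph{Step 3.} We prove coercivity. For a Gaussian $\pi=N(\mu,\Sigma)$,
\[
2\KL{\pi}{\rho^*_t}=|\Sigma_t^{-1/2}(\mu-\mu_t)|^2+\sum_{i=1}^d(\varsigma_i-1-\log\varsigma_i),
\]
where $\varsigma_i$ are the eigenvalues of $\Sigma_t^{-1}\Sigma$. For $\ell\ge0$, the triples $(t,\mu,\Sigma)$ with $2\gamma\KL{\pi}{\rho_t^*}\le\ell$ therefore form a compact set on which $\Sigma\succ0$. Let $\lambda(\ell)$ be the minimum of $\lambda_{\min}(\EE_\pi[\bar x\bar x\tp])$ over this set. The function $\lambda$ is positive and nonincreasing, and $\lambda(\ell)\to\lambda_*$ as $\ell\to0$.

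For every $\theta$, the density $\rho_t$ is Gaussian. Proposition \ref{prop:entropy} gives $2\gamma H_t\le\cL$, and then
\[
\cL\ge\|g\|_{[0,T]}^2\ge\lambda(\cL)\sum_j\int_{t_j}^{t_{j+1}}|\Theta_j-\Theta^*(t)|^2\,\rd t .
\]
Thus, with $C_*$ depending only on the data,
\begin{equation}\label{eq:coercive}
\|\theta-\theta^*\|\le\sqrt{\cL(\theta)/\lambda(\cL(\theta))}+C_*h\qquad\text{for all }\theta .
\end{equation}

By Step 1, there is $r_0$, independent of $h$, with $\sqrt L\le r_0$ on $\{\|\theta\|\le Q\}$. By \eqref{eq:coercive}, there is $Q_1\ge Q$, independent of $h$, such that $\sqrt{\cL(\theta)}\le2r_0+1$ implies $\|\theta\|\le Q_1$. From now on we use Steps 1 and 2 with $Q'=Q_1+1$. Define
\[
\mathcal K=\big\{\theta:\ \|\theta\|\le Q_1+1,\ \sqrt{L(\theta)}\le2r_0\big\}.
\]
For small $h$, the right side of \eqref{eq:compare} is at most $1$, so $\sqrt\cL\le 2r_0+1$ on $\mathcal K$. We insert \eqref{eq:compare} into \eqref{eq:coercive} and absorb the term $C\sqrt h\|\theta-\theta^*\|$. This gives
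\begin{equation}\label{eq:K}
\|\theta\|\le Q_1,\qquad \|\theta-\theta^*\|+\sqrt{\cL(\theta)}\le C\big(\sqrt{L(\theta)}+h\big)\qquad\text{for }\theta\in\mathcal K .
\end{equation}

\noindent\emph{Step 4.} We sharpen the bound on $\sigma$ where the loss is small. Let $\|U\|=1$. Taylor's formula, \eqref{eq:Rbounds}, and Step 2 give
\[
\sqrt{\cL(\theta^*+\sqrt h\,U)}\le\sqrt h\,\|DR(\theta^*)[U]\|+Ch\le C\sqrt h .
\]
We apply \eqref{eq:coercive} at the point $\theta^*+\sqrt h\,U$ and divide by $\sqrt h$. The result is $\sigma(\theta^*)\ge\sqrt{\lambda(Ch)}-C\sqrt h$. Since $DR$ is Lipschitz, \eqref{eq:K} implies
\[
\sigma(\theta)\ge\sqrt{\lambda(Ch)}-C\sqrt h-C\sqrt{L(\theta)}\qquad\text{for }\theta\in\mathcal K .
\]
Hence there is $\ell_0>0$ such that, for all small $h$,
\begin{equation}\label{eq:sharp}
\sigma(\theta)^2\ge\tfrac67\lambda_*\qquad\text{if }\theta\in\mathcal K\text{ and }L(\theta)\le\ell_0 .
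\end{equation}

\noindent\emph{Step 5.} We analyze the iteration. The samples enter only through $Z=N_x^{-1}\sum_n\bar z^{(n)}\bar z^{(n)\top}$, because $\hL=h\sum_j\Tr(R_jZR_j\tp)$. Multiplying each $\bar z^{(n)}$ by an independent random sign leaves $Z$ unchanged. It makes these vectors centered and isotropic, with sub-Gaussian norm bounded by an absolute constant. For such vectors, \cite[Theorem 4.6.1]{vershynin2018} states that, with probability at least $1-\delta$, the square roots of the eigenvalues of $Z$ are within $C(\sqrt{d+1}+\sqrt{\log(2/\delta)})/\sqrt{N_x}$ of $1$, where $C$ is absolute. For a suitable $C_0$ we get $\|Z-I\|_2\le1/8$.

On this event, $\frac78L\le\hL\le\frac98L$ for all $\theta$. The gradient in the norm $\|\cdot\|$ is $\operatorname{grad}\hL=2\,DR^*[(R_jZ)_j]$. The operator $DR$ is square, so its adjoint $DR^*$ also has smallest singular value $\sigma$. Therefore
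\[
\|\operatorname{grad}\hL\|^2\ge4\sigma^2h\sum_j\Tr(R_jZ^2R_j\tp)\ge\tfrac72\sigma^2\hL .
\]
By \eqref{eq:Rbounds}, the gradient and the Hessian of $\hL$ are bounded by some $C_2$ on $\{\|\theta\|\le Q_1+1\}$. Set $\eta_0=\min\{1/4,\,2/(3C_2)\}$.

Suppose that $\theta^{(k)}\in\mathcal K$ and $\hL(\theta^{(k)})\le\hL(\theta^{(0)})$, as is true for $k=0$. Then $\|\theta^{(k)}\|\le Q_1$ by \eqref{eq:K}. The next step has length at most $1$, so it stays in the ball of radius $Q_1+1$, and
\[
\hL(\theta^{(k+1)})\le\hL(\theta^{(k)})-\tfrac23\eta\|\operatorname{grad}\hL(\theta^{(k)})\|^2\le\big(1-\tfrac73\eta\,\sigma(\theta^{(k)})^2\big)\hL(\theta^{(k)}).
\]
In particular $L(\theta^{(k+1)})\le\frac97r_0^2$, so $\theta^{(k+1)}\in\mathcal K$ and the induction continues.

By \eqref{eq:Rbounds}, each contraction factor is at most $1-c\eta$. Thus $L(\theta^{(k)})\le\ell_0$ for all $k\ge k_0$, where $k_0\le C/\eta$. From then on the factor is at most $1-2\eta\lambda_*$, by \eqref{eq:sharp}. Since $(1-2\eta\lambda_*)^{-k_0}\le e^{4\eta k_0}\le C$, the first claim follows. The second follows from \eqref{eq:K} and $\cE\le C\cL$.
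\end{proof}

We remark that the smaller sample size also suffices in the one-step problem, for any $h$. There $\hL$ is quadratic, and on the event of Step 5 its Hessian has spectrum in $[\frac74\lambda_0,\frac94\|P_0\|_2]$. For $\eta\le1/(3\|P_0\|_2)$, the loss contracts by $(1-\frac74\eta\lambda_0)^2\le1-2\eta\lambda_0$. This range contains the step sizes of \cite[Theorem 1]{zhou2025}.

\subsection{Nonlinear drifts and neural networks}
We now work in the periodic setting. As in the experiments of \cite{zhou2025}, the velocity is the drift plus a $\tanh$ network. We take
\begin{equation*}
\phi_\theta(t,x)=\frac1{\sqrt M}\sum_{i=1}^Ma_i\tanh\big(w_i\cdot y(t,x)\big),\qquad y(t,x)=(t,\cos x,\sin x,1)\in\RR^{2d+2},
\end{equation*}
where $\cos$ and $\sin$ act on each coordinate and $a_i\in\RR^q$. Both layers are trained, so $\theta=(a_i,w_i)_{i\le M}$. In the initial parameter $\theta_0$, all $a_i$ are zero and the $w_i$ are independent with density
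\begin{equation*}
p(w)\propto(1+|w|)^{-(2d+19)}\,\mathbf 1_{\{|w|\le\kappa\}} .
\end{equation*}
The cutoff $\kappa\ge1$ is specified in the theorem.

\begin{theorem}\label{thm:NN}
Consider the periodic setting with any $T>0$. There are $T_*,c_*>0$, depending only on the data, with the following property. Fix an integer $N_T\ge T/T_*$, numbers $\nu,\delta\in(0,1)$, and a step size
\[
0<\eta\le\frac{c_*}{N_T\log(2N_T/\delta)} .
\]
Let $\ve>0$ be sufficiently small, depending only on $N_T,\nu,\delta$, and the data. Set
\[
\kappa=\ve^{-\nu/(8N_T+8)},\qquad \ve_m=\kappa^{8m}\ve^{1+\nu},\qquad K_m=\big\lceil1/(\eta\ve_m)\big\rceil,
\]
and take any $M\ge\ve^{-1-\nu}$ and $h\le\ve^{(1+\nu)/2}$. Then the algorithm of Section \ref{sec:stages}, with either output rule, performs at most $\eta^{-1}\ve^{-1-\nu}$ gradient steps, and the trained control satisfies
\[
\Pr(\cE\le\ve)\ge1-\delta .
\]
\end{theorem}

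The probability is taken over the initialization and the training. Under rule (b) with $N_x=1$, the whole computation uses $O(\ve^{-1-\nu})$ samples.

In the rest of this subsection, $C$ and $c$ depend only on the data. In particular, they do not depend on $N_T$, $\nu$, $\delta$, or $\ve$. Let $e^h_t=e_j$ for $t\in[t_j,t_{j+1})$, so that $L_m=\|e^h\|_{I_m}^2$. The following lemma is proved in Appendix \ref{app:network}.

\begin{lemma}\label{lem:network}
There is $\Lambda>0$, depending only on the data, such that the following holds for small $\ve$, with probability at least $1-C\kappa^{-4}$ over $\theta_0$. There is a parameter $\bar\theta$ with $|\theta_0-\bar\theta|\le\Lambda$ for which the ball $\cB=\{|\theta-\bar\theta|\le\Lambda+2\}$ has these properties.
\begin{enumerate}
\item[(i)] For $\theta\in\cB$, we have $\|\phi_\theta\|_{C^4}\le C$ and
$\|D\phi_\theta[\theta-\bar\theta]-(\phi_\theta-\phi^*)\|_{C^2}\le C\kappa^2\sqrt{\ve_0}$.
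\item[(ii)] Let the parameters of the first $m$ stages lie in $\cB$, and let $D$ act on that of stage $m$. For all $x_0$, $t\in[T_{m-1},T_m)$, and $|U|=1$,
\begin{gather*}
|e^h_t|+|De^h_t[U]|+|D^2e^h_t[U,U]|\le C,\\
|e^h_t-e_t|+|De^h_t[U]-De_t[U]|\le Ch .
\end{gather*}
\item[(iii)] Under the same condition, $J_t\le C_r\kappa^2H_t^{1-1/r}$ for all $t\le T_m$ and integers $r\ge2$. Here $C_r$ depends only on $r$ and the data.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:NN}]
We condition on an initialization for which Lemma \ref{lem:network} holds. Let $C_1$ be the constant of Proposition \ref{prop:cone} for the bound in Lemma \ref{lem:network}(i), and set $T_*=1/(4C_1)$. Since $\kappa\to\infty$ as $\ve\to0$, we may take $\kappa$ as large as needed in terms of $N_T,\nu,\delta$, and the data. Call stage $m$ \emph{successful} if
\begin{equation}\label{eq:success}
|\theta_m-\bar\theta|^2\le\Lambda^2+m/N_T\qquad\text{and}\qquad L_m(\theta_m)\le\kappa\ve_m .
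\end{equation}

\noindent\emph{Step 1.} We bound the error passed on to the next stage. Suppose that stages $1,\dots,m$ are successful. The numbers $\ve_i$ increase geometrically and $h^2\le\ve_0$, so Lemma \ref{lem:network}(ii) gives
\begin{equation}\label{eq:accumulated}
\|e\|_{[0,T_m]}^2\le2\sum_{i=1}^mL_i(\theta_i)+Ch^2\le C\kappa\ve_m .
\end{equation}
By Proposition \ref{prop:entropy}, $H_{T_m}\le C\kappa\ve_m$. Fix an integer $r\ge32(N_T+1)/\nu$. Then $\ve_m^{-1/r}\le\ve^{-2/r}\le\kappa^{1/2}$, and Lemma \ref{lem:network}(iii) gives $J_{T_m}\le CC_r\kappa^{7/2}\ve_m$. For large $\kappa$,
\begin{equation}\label{eq:inherited}
H_{T_m}+J_{T_m}\le\kappa^4\ve_m .
\end{equation}
This also holds for $m=0$, where the left side is zero.

In Steps 2--4 we fix $m$ and condition on the earlier stages, which we assume successful. We write $\beta=\kappa^4\ve_{m-1}=\kappa^{-4}\ve_m$. Since $K_m\le2/(\eta\ve_m)$,
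\begin{equation}\label{eq:budget}
\eta K_m\beta\le2\kappa^{-4}.
\end{equation}

\noindent\emph{Step 2.} We show that
\begin{equation}\label{eq:star}
\nabla_\theta L_m(\theta)\cdot(\theta-\bar\theta)\ge L_m(\theta)-C\beta\qquad\text{for all }\theta\in\cB .
\end{equation}
By the chain rule, $De_t[\theta-\bar\theta]=e'_t[\psi]$ with $\psi=D\phi_\theta[\theta-\bar\theta]$. The map $e'_t$ is linear. Hence Lemma \ref{lem:network}(i) and the first bound of Proposition \ref{prop:cone} give
\[
\big|e'_t[\psi]-e'_t[\phi_\theta-\phi^*]\big|\le C\kappa^2\sqrt{\ve_0}\le C\sqrt\beta .
\]
We now apply \eqref{eq:cone} on $I_m$, whose length is at most $T_*$, and use \eqref{eq:inherited} at time $T_{m-1}$. This yields
\[
\|De[\theta-\bar\theta]-e\|_{I_m}\le\tfrac14\|e\|_{I_m}+C\sqrt\beta .
\]
By Lemma \ref{lem:network}(ii) and $h^2\le\beta$, the same inequality holds for $e^h$ with a larger $C$. Consequently,
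\[
\nabla_\theta L_m\cdot(\theta-\bar\theta)=2\,\EE\int_{I_m}e^h_t\cdot De^h_t[\theta-\bar\theta]\,\rd t\ge\tfrac32L_m-C\sqrt{\beta L_m},
\]
and Young's inequality gives \eqref{eq:star}.

\medskip
\noindent\emph{Step 3.} We show that the iterates \eqref{eq:SGD} stay in $\cB$. Let $V_k=|\theta^{(k)}-\bar\theta|^2$, and let $\tau$ be the first $k\le K_m$ with $V_k>V_0+1/N_T$, or $\tau=\infty$ if there is none. For $k<\tau$ we have $V_k\le\Lambda^2+m/N_T$, so the unit ball around $\theta^{(k)}$ lies in $\cB$.

On $\cB$, Lemma \ref{lem:network}(ii) and the Cauchy--Schwarz inequality give, for every batch,
\begin{equation}\label{eq:growth}
|\nabla_\theta\hL_m|^2\le C\hL_m\le C .
\end{equation}
Write $\EE_k$ for the expectation over the batch of step $k$. The increment of $V_k$ is
\[
\Delta_k=V_{k+1}-V_k=-2\eta\,\nabla_\theta\hL_m\cdot(\theta^{(k)}-\bar\theta)+\eta^2|\nabla_\theta\hL_m|^2 .
\]
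If $c_*$ is small, \eqref{eq:star} and \eqref{eq:growth} show that, for $k<\tau$,
\begin{equation}\label{eq:drift}
\EE_k\Delta_k\le-\eta L_m(\theta^{(k)})+C\eta\beta,\qquad \EE_k\Delta_k^2\le C\eta^2L_m(\theta^{(k)}),\qquad|\Delta_k|\le C\eta .
\end{equation}
We use $\exp(u)\le1+u+u^2$ for $|u|\le1$. For a small constant $c$, it gives
\[
\EE_k\exp(c\Delta_k/\eta)\le1-(c-Cc^2)L_m(\theta^{(k)})+C\beta\le\exp(C\beta).
\]
Iterating, we get $\EE\exp\big(c(V_{K_m\wedge\tau}-V_0)/\eta\big)\le\exp(CK_m\beta)$. Markov's inequality and \eqref{eq:budget} imply
\begin{equation}\label{eq:exit}
\Pr(\tau\le K_m)\le\exp\Big(\frac{C}{\eta\kappa^4}-\frac c{\eta N_T}\Big)\le\exp\Big(-\frac c{2\eta N_T}\Big)\le\frac\delta{2N_T},
\end{equation}
provided that $\kappa$ is large and $c_*\le c/2$.

\medskip
\noindent\emph{Step 4.} We bound the loss of the output. Let $\ell_k=\EE[L_m(\theta^{(k)})\mathbf 1_{\{\tau>k\}}]$. Summing the first inequality of \eqref{eq:drift} gives
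\[
0\le\EE V_{K_m\wedge\tau}\le V_0-\eta\sum_{k<K_m}\ell_k+C\eta K_m\beta .
\]
By \eqref{eq:budget}, it follows that $K_m^{-1}\sum_{k<K_m}\ell_k\le C/(\eta K_m)\le C\ve_m$. Under rule (b), this proves
\begin{equation}\label{eq:output}
\EE\big[L_m(\theta_m)\mathbf 1_{\{\tau>K_m\}}\big]\le C\ve_m .
\end{equation}

Consider rule (a). For $k<\tau$ and small $c_*$, the step has length at most $1$ and stays in $\cB$. There the Hessian of $L_m$ is bounded, by Lemma \ref{lem:network}(ii). Applying \eqref{eq:growth} to single samples shows that the batch gradient has variance at most $CL_m/N_x$. Hence, with the right sides evaluated at $\theta^{(k)}$,
\[
\EE_kL_m(\theta^{(k+1)})\le L_m-(\eta-C\eta^2)|\nabla_\theta L_m|^2+\frac{C\eta^2}{N_x}L_m\le\Big(1+\frac C{K_m}\Big)L_m .
\]
Thus $\ell_{k+1}\le(1+C/K_m)\ell_k$, and $\ell_{K_m}\le C\min_{k<K_m}\ell_k$. So \eqref{eq:output} holds under rule (a) as well.

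\medskip
\noindent\emph{Step 5.} We combine the stages. On $\{\tau>K_m\}$, the first condition in \eqref{eq:success} holds. By \eqref{eq:exit}, \eqref{eq:output}, and Markov's inequality, stage $m$ fails with conditional probability at most $\delta/(2N_T)+C/\kappa$. Including the initialization, the total probability of failure is at most
\[
C\kappa^{-4}+\delta/2+CN_T/\kappa\le\delta .
\]
If all stages succeed, Proposition \ref{prop:entropy} and \eqref{eq:accumulated} give $\cE\le C\kappa\ve_{N_T}=C\kappa^{-7}\ve\le\ve$. Finally, $\sum_mK_m\le2(\eta\ve_0)^{-1}\sum_{m\ge1}\kappa^{-8m}\le\eta^{-1}\ve^{-1-\nu}$.
\end{proof}

We remark that, without stages, the loss can have a spurious local minimum even for a model that is linear in its parameter and contains $\phi^*$. In $\RR^2$, take $b=-x$, $G=I$, $\gamma=1/800$, $\rho_0=N(0,\gamma I)$, and $T=2$, so that $\phi^*=x$. Let $\phi_\theta=\phi^*+\theta\psi$ with $\theta\in\RR$. Here $\psi=u:=(1,0)\tp$ for $t<1$, and $\psi=20(x-u)^\perp$ for $t\ge1$, where $\perp$ is rotation by $\pi/2$. The flow is a rigid motion, so $\rho_t=N(m_t,\gamma I)$ and $e_t=\theta\psi+m_t$. For $t\ge1$ we have $|m_t-u|=|\theta-1|$, and
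\[
\cL(\theta)=\tfrac{10}3\theta^2+\int_1^2\big|20\theta(m_t-u)^\perp+m_t\big|^2\rd t .
\]
Thus $\cL(1)=13/3$, while $\cL(1/2)$ and $\cL(3/2)$ are at least $(5-3/2)^2$. The interval $(1/2,3/2)$ therefore contains a local minimum with positive loss, although $\cL(0)=0$.

\section{Conclusion and discussions}\label{sec:conclusion}
We have extended the one-step theorem of \cite{zhou2025} to the loss of the whole trajectory. For OU processes, gradient descent converges linearly on every finite horizon, uniformly over fine time grids. For smooth periodic drifts, multi-stage stochastic training of a finite network converges to the FP solution, and the exponents in its cost do not depend on the dimension.

Several questions remain. First, our constants are not explicit and may grow quickly with the horizon and the dimension, so the theorems do not give practical hyperparameters. Second, Theorem \ref{thm:NN} uses a bounded score and bounded derivatives of the drift. It does not cover drifts with superlinear growth on $\RR^d$, such as the Lorenz system. Third, we do not know whether a wide network converges on a long horizon without stages, since the example above concerns a one-parameter model. Finally, Adam and deeper networks are not covered.

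\appendix
\section{Derivation of formulas}\label{app:formulas}

\subsection{Regularity in the periodic setting}\label{app:regularity}
Fix $t$, and let $\rd Y_r=-b(t-r,Y_r)\,\rd r+\sqrt{2\gamma}\,G\,\rd W_r$ with $Y_0=x$. The Feynman--Kac formula reads
\[
\rho^*(t,x)=\EE\Big[\rho_0(Y_t)\exp\Big(-\int_0^t(\nabla\cdot b)(t-r,Y_r)\,\rd r\Big)\Big].
\]
It shows that $\rho^*$ is bounded below by a positive constant. The noise is additive, so the derivatives of $Y_r$ in $x$ solve ordinary differential equations and have deterministic bounds. All spatial derivatives of $\rho^*$ are therefore bounded and continuous, and \eqref{eq:FP} gives the same for the time derivatives.

\subsection{Proof of Proposition \ref{prop:entropy}}
The densities $\rho$ and $\rho^*$ solve continuity equations with velocities $f$ and $f^*=b+G\phi^*$. Integration by parts is valid on the torus and for Gaussian densities. It gives
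\[
\dot H_t=\int\rho\,f\cdot\nabla\log\frac\rho{\rho^*}\,\rd x-\int\rho^*f^*\cdot\nabla\frac\rho{\rho^*}\,\rd x=\EE\big[g_t\cdot G\tp v_t\big].
\]
The identity follows by expanding $|e_t|^2=|g_t+\gamma G\tp v_t|^2$ and integrating in time. The other claims follow from $H_0=0$ and $H_t\ge0$. \qed

\subsection{Proof of Proposition \ref{prop:cone}}
Here $C$ depends on $Q$ and the data. The score equation in \eqref{eq:ODE} is linear in $s_t$ with bounded coefficients, so $|s_t|+|v_t|\le C$. The linearization of \eqref{eq:ODE} in the direction $\mathbf 1_I\psi$ has bounded coefficients, zero initial value at $t'$, and a source bounded by $C\|\psi\|_{C^2}$. Gr\"onwall's inequality gives the first claim.

For the second claim, define the scalar field $\Gamma=\nabla\cdot(Gg)+s^*\cdot Gg$. Its Hessian is bounded by $C$. The continuity equation for $\rho^*$ implies
\[
\partial_ts^*+(\nabla s^*)f^*=-(\nabla f^*)\tp s^*-\nabla(\nabla\cdot f^*).
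\]
We subtract this from \eqref{eq:ODE}, using $f-f^*=Gg$ and the symmetry of $\nabla s^*$. With all fields evaluated at $(t,x_t)$, we find
\begin{equation}\label{eq:v}
\dot v_t=-\nabla f\tp v_t-\nabla\Gamma .
\end{equation}

Now replace $\phi$ by $\phi+\lambda g$ on $I$. Then $f$ becomes $f+\lambda Gg$, and the fields $g$ and $\Gamma$ are multiplied by $1+\lambda$. Let $\xi_t$ and $\zeta_t$ be the derivatives of $x_t$ and $v_t$ at $\lambda=0$. They vanish at $t'$ and satisfy
\begin{align*}
\dot\xi_t&=\nabla f\,\xi_t+Gg_t,\\
\dot\zeta_t&=-\nabla f\tp\zeta_t-\nabla\Gamma-\nabla g\tp G\tp v_t-\big((\xi_t\cdot\nabla)\nabla f\big)\tp v_t-\nabla^2\Gamma\,\xi_t .
\end{align*}
The term $\nabla\Gamma$ cancels when we subtract \eqref{eq:v}. Hence
\[
\Big|\frac{\rd}{\rd t}(\zeta_t-v_t)\Big|\le C\big(|\zeta_t-v_t|+|G\tp v_t|+|\xi_t|\big),\qquad |\xi_t|\le C\int_{t'}^t|g_r|\,\rd r .
\]
Differentiating $e_t=g_t+\gamma G\tp v_t$ in $\lambda$ gives $e'_t[g]-e_t=\nabla g\,\xi_t+\gamma G\tp(\zeta_t-v_t)$. By Gr\"onwall's inequality,
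\[
|e'_t[g]-e_t|\le C|v_{t'}|+C\int_{t'}^t\big(|g_r|+|G\tp v_r|\big)\rd r .
\]
The Cauchy--Schwarz inequality then yields
\[
\|e'[g]-e\|_I\le C\sqrt{J_{t'}}+C(t''-t')\big(\|g\|_I+\|G\tp v\|_I\big).
\]
By Proposition \ref{prop:entropy}, $\|g\|_I^2+\gamma^2\|G\tp v\|_I^2\le\|e\|_I^2+2\gamma H_{t'}$. This proves \eqref{eq:cone}. \qed

\section{Estimates for the neural network}\label{app:network}
This appendix proves Lemma \ref{lem:network}.

\medskip
\noindent\emph{Step 1.} We construct a Schwartz function $\alpha:\RR^{2d+2}\to\RR^q$ with
\begin{equation}\label{eq:ridgelet}
\phi^*(t,x)=\int\alpha(w)\tanh\big(w\cdot y(t,x)\big)\,\rd w .
\end{equation}
This is a ridgelet representation \cite{sonoda2017}, and we include the short argument. Write $y=(y',1)$ and $w=(w',w'')$ with $w''\in\RR$. The map $(t,x)\mapsto y'$ embeds $[0,T]\times\TT^d$ into $\RR^{2d+1}$, so $\phi^*=\Psi(y')$ for some $\Psi\in C_c^\infty(\RR^{2d+1};\RR^q)$. Choose a nonzero $\chi\ge0$ in $C_c^\infty((1,2))$. With $\widehat\Psi$ the Fourier transform of $\Psi$, set
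\[
\alpha_1(w)=\int\chi(r)\,\widehat\Psi(rw')\exp(-\mathrm irw'')\,\rd r .
\]
This is a partial Fourier transform of a Schwartz function of $(w',r)$, so it is a Schwartz function. Away from $r=0$, the Fourier transform of $\tanh$ is $-\mathrm i\pi/\sinh(\pi r/2)$. Integrating first in $w''$ and then in $w'$, we obtain
\[
\int\alpha_1(w)\tanh(w\cdot y)\,\rd w=-\mathrm i\pi(2\pi)^{2d+1}\,\Psi(y')\int\frac{\chi(r)\,\rd r}{r^{2d+1}\sinh(\pi r/2)} .
\]
We divide $\alpha_1$ by the nonzero factor multiplying $\Psi(y')$ and take the real part. This gives \eqref{eq:ridgelet}.

\medskip
\noindent\emph{Step 2.} We construct $\bar\theta$. Let $w_i^0$ be the initial inner weights. The normalizing constant of $p$ is bounded above and below uniformly in $\kappa\ge1$. Hence $\EE(1+|w_i^0|)^{16}\le C$, and $|\alpha|/p\le\Lambda$ on $\{|w|\le\kappa\}$ for some $\Lambda$ depending only on the data. Let $\bar\theta$ have inner weights $w_i^0$ and outer weights $M^{-1/2}\alpha(w_i^0)/p(w_i^0)$. Then $|\bar\theta-\theta_0|\le\Lambda$.

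The function $\phi_{\bar\theta}$ is an average of $M$ independent terms. Their mean is the integral \eqref{eq:ridgelet} restricted to $|w|\le\kappa$. Since $\alpha$ is a Schwartz function, $\|\EE\phi_{\bar\theta}-\phi^*\|_{C^2}\le C_k\kappa^{-k}$ for every $k$. As $\kappa$ is a fixed negative power of $\ve$, this bias is at most $\sqrt{\ve_0}$ for small $\ve$. The Sobolev space $H^{d+3}((0,T)\times\TT^d)$ embeds into $C^2$. Computing the variance in this Hilbert space gives
\[
\EE\|\phi_{\bar\theta}-\EE\phi_{\bar\theta}\|_{C^2}^2\le\frac{C\Lambda}M\int|\alpha(w)|(1+|w|)^{2d+6}\,\rd w\le\frac CM .
\]
Recall that $1/M\le\ve_0\le\kappa^{-4}$. By Chebyshev's inequality, with probability at least $1-C\kappa^{-4}$,
\begin{equation}\label{eq:event}
\|\phi_{\bar\theta}-\phi^*\|_{C^2}\le2\kappa^2\sqrt{\ve_0},\qquad\frac1M\sum_i(1+|w_i^0|)^8\le C .
\end{equation}
We assume \eqref{eq:event} from now on.

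\medskip
\noindent\emph{Step 3.} We prove (i). Let $\theta\in\cB$ and $\omega_i=1+|w_i|$. Then $\sum_i|a_i|^2\le C$ and $\omega_i\le C(1+|w_i^0|)\le C\kappa$. The $C^k$ norms of $\tanh(w_i\cdot y)$ and of its first two derivatives in $w_i$ are at most $C_k\omega_i^k$. Let $U=(U_i)_{i\le M}$ be a unit direction, grouped by neurons. The Cauchy--Schwarz inequality and \eqref{eq:event} give
\begin{equation}\label{eq:netbounds}
\begin{aligned}
\|\phi_\theta\|_{C^k}&\le\frac{C_k}{\sqrt M}\sum_i|a_i|\,\omega_i^k\le C_k\kappa^{\max\{k-4,0\}},\\
\|D\phi_\theta[U]\|_{C^3}&\le\frac C{\sqrt M}\sum_i|U_i|\,\omega_i^3\le C,\\
\|D^2\phi_\theta[U,U]\|_{C^2}&\le\frac C{\sqrt M}\sum_i|U_i|^2\omega_i^2\le C\kappa^2\sqrt{\ve_0}\le C .
\end{aligned}
\end{equation}
Taylor's formula on the segment from $\theta$ to $\bar\theta$, together with \eqref{eq:event}, proves (i).

\medskip
\noindent\emph{Step 4.} We prove (ii). The score equation is linear in the score with bounded coefficients, so $s_t$ and $s_j$ are bounded. Consider the right side of \eqref{eq:ODE} and the function $\phi_\theta(t,x)+\gamma G\tp s$, for bounded $s$. By \eqref{eq:netbounds}, they are bounded together with their first and second derivatives in $(x,s,\theta)$. Within each stage, they and their first derivatives are also Lipschitz in $t$, uniformly. Differentiating \eqref{eq:Euler} once and twice, and applying the discrete Gr\"onwall inequality, gives the first bound.

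The recursion for $(x_j,s_j,Dx_j[U],Ds_j[U])$ is the Euler scheme for \eqref{eq:ODE} coupled with its linearization. On the bounded region visited by the solutions, this system is bounded and uniformly Lipschitz within each stage. The stages change only at grid points, so every local error is at most $Ch^2$. Gr\"onwall's inequality on $[0,T]$ gives a global error of at most $Ch$, with $C$ independent of $N_T$. This is the second bound.

\medskip
\noindent\emph{Step 5.} We prove (iii). Let $\Phi_{t,t'}$ be the flow of $f$ from time $t$ to time $t'$. Then
\[
\log\rho(t,x)=\log\rho_0(\Phi_{t,0}(x))-\int_0^t(\nabla\cdot f)(t',\Phi_{t,t'}(x))\,\rd t' .
\]
In the variable $\tilde x=\kappa x$, the velocity is $\kappa f(t,\tilde x/\kappa)$. By \eqref{eq:netbounds}, its spatial derivatives of each order $k\ge1$ are bounded by $C_k$, uniformly in $\kappa$. The same then holds for the derivatives of its flow and, by the formula above, for those of $\log\rho(t,\tilde x/\kappa)$. Hence $u=\log(\rho_t/\rho^*_t)$ satisfies $|u|\le C$ and $|\nabla^ru|\le C_r\kappa^r$.

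Both densities have mass one, $\rho^*$ is bounded below, and $u$ is bounded. Therefore
\[
H_t=\int\rho_t^*\,\big((u-1)\exp(u)+1\big)\,\rd x\ge c\int u^2\,\rd x .
\]
Since $\rho_t\le C$, H\"older's inequality for the Fourier coefficients of $u$ gives
\[
J_t\le C\int|\nabla u|^2\,\rd x\le C\Big(\int u^2\,\rd x\Big)^{1-1/r}\Big(\int|\nabla^ru|^2\,\rd x\Big)^{1/r}\le C_r\kappa^2H_t^{1-1/r}.
\]
This completes the proof of Lemma \ref{lem:network}. \qed

\end{document}
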